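# A SHORT PROOF OF ASYMPTOTIC NORMALITY FOR NEAREST NEIGHBOR REGRESSION FUNCTION ESTIMATES

Claude

*Autonomous unpublished manuscript*

Let $X$ have a continuous distribution function and let $\mathbb E(Y^2)<\infty$. Stute (1984) proved that the smoothed nearest neighbor estimate of $\mathbb E(Y\mid X=x)$, centered at its deterministic counterpart, is asymptotically normal at almost every $x$ with respect to the law of $X$. We give a short proof by coupling and the Cauchy–Schwarz inequality, without empirical process theory. The kernel has bounded support, as before, but need only be Lipschitz, and the bandwidths $a_n\to0$ need only satisfy $na_n\to\infty$ instead of $na_n^3\to\infty$.

*AMS subject classifications.* Primary 62G08; secondary 62G20, 60F05.
*Key words and phrases.* Nearest neighbor estimates, ranks, quantile coupling, Lebesgue points, asymptotic normality.

## Introduction and main results.

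Consider independent copies $(X_1,Y_1),(X_2,Y_2),\dots$ of a pair $(X,Y)$ of real random variables with joint distribution function (d.f.) $H$. Write $F$ for the d.f. of $X$, $\mu$ for its law, and $F_n$ for the empirical d.f. of $X_1,\dots,X_n$. Given a kernel $K$ and bandwidths $a_n>0$, Yang (1981) and Stute (1984) studied the estimate

$$m_n(x_0)=(na_n)^{-1}\sum_{i=1}^nY_i\,K\Big(\frac{F_n(x_0)-F_n(X_i)}{a_n}\Big)$$

of the regression function $m(x_0)=\mathbb E(Y\mid X=x_0)$. The weight of an observation is decided by the number of sample points separating it from $x_0$. The deterministic counterpart of $m_n$ is

$$\bar m_n(x_0)=a_n^{-1}\int y\,K\Big(\frac{F(x_0)-F(x)}{a_n}\Big)H(dx,dy).$$

Stute showed that $(na_n)^{1/2}[m_n(x_0)-\bar m_n(x_0)]$ has a normal limit for $\mu$-almost all $x_0$. He assumed that $F$ is continuous, $\mathbb E(Y^2)<\infty$, $K$ is twice continuously differentiable with bounded support, $a_n\to0$ and $na_n^3\to\infty$. His proof expands $K$ to second order. The resulting terms are controlled by the Dvoretzky–Kiefer–Wolfowitz inequality, an oscillation bound for the empirical process, a leave-one-out calculation and a moment bound for von Mises statistics.

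Yoshihara (1988) and Mehra, Ramakrishnaiah and Sudhakara Rao (1991) took up the problem for dependent observations. Stute (1986) and Horváth and Yandell (1988) studied the associated conditional empirical process. For unweighted nearest neighbors, Portier (2021) obtained a functional limit theorem, assuming that the density of $X$ and certain conditional moments are continuous at $x_0$. Under smoothness conditions on the conditional densities, Bugni, Canay and Kim (2026) bounded the total variation distance between the nearest responses and an i.i.d. sample from the conditional law at $x_0$.

Here we return to the original setting, in which no such smoothness is available, and prove the following.

**THEOREM.** *Suppose that $F$ is continuous and $\mathbb E(Y^2)<\infty$. There is a set $G$ with $\mu(G)=1$ such that, for every $x_0\in G$, every Lipschitz function $K$ with bounded support, and all bandwidths with $a_n\to0$ and $na_n\to\infty$,*

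$$(na_n)^{1/2}[m_n(x_0)-\bar m_n(x_0)]\to N(0,\sigma_0^2)\quad\text{in distribution},\tag{1}$$

*where $\sigma_0^2=\operatorname{Var}(Y\mid X=x_0)\int K^2(s)\,ds$.*

A twice continuously differentiable kernel with bounded support is Lipschitz, and $na_n^3\to\infty$ with $a_n\to0$ implies $na_n\to\infty$. So the Theorem contains Stute's. His corollary on centering at $m(x_0)$ extends accordingly.

**COROLLARY.** *In addition to the hypotheses of the Theorem, let $\int K(s)\,ds=1$, $\int sK(s)\,ds=0$ and $na_n^5\to0$. If $x_0\in G$ and $m\circ F^{-1}$ is twice continuously differentiable near $F(x_0)$, then (1) also holds with $m(x_0)$ in place of $\bar m_n(x_0)$.*

The proof writes $Y_i=Z_i+D_i$, where the $Z_i$ are i.i.d., have the conditional law at $x_0$, and are independent of the $X$-sample. For the $Z_i$ the ranks only relabel the observations, so the classical central limit theorem applies. For the $D_i$ the rank weights may be replaced by weights computed from $F$. Indeed, near $x_0$ the vector of the $D_i$ has Euclidean length $o_{\mathbb P}((na_n)^{1/2})$, while the two weight vectors differ by a vector of length $O_{\mathbb P}(1)$. Their inner product is therefore negligible.

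The ingredients are not new. The reduction to uniform variables and the appeal to differentiation of integrals are in Stute (1984). Coupling the responses to a sample from the conditional law at the target point is used by Dombry, Modeste and Pic (2023) for error bounds in Wasserstein distance. To my recollection it also underlies the limit theory for weighted estimates in Owen (1987). The mean square comparison of rank scores with scores of the underlying uniform variables goes back to Hájek (1961). Lemma 1 below is the standard Lebesgue point theorem for Hilbert space valued functions, with its usual proof. What this note adds is their combination in the decomposition (3).

Apart from elementary inequalities and conditional distributions, we rely on two textbook results.

*Lebesgue's differentiation theorem.* If $g$ is integrable on $(0,1)$, then $(2h)^{-1}\int_{t-h}^{t+h}g(u)\,du\to g(t)$ as $h\downarrow0$, for almost all $t$.

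*Lindeberg's theorem.* Let the $\eta_{nj}$ be centered, and independent for each $n$. If $\sum_j\mathbb E\eta_{nj}^2\to\tau^2<\infty$ and $\sum_j\mathbb E(\eta_{nj}^21_{\{|\eta_{nj}|>\varepsilon\}})\to0$ for all $\varepsilon>0$, then $\sum_j\eta_{nj}\to N(0,\tau^2)$ in distribution. Here $N(0,0)$ is the point mass at zero.

## Lemmas and proofs.

Since $F$ is continuous, $U=F(X)$ is uniform on $(0,1)$. Also $X=F^{-1}(U)$ almost surely, so conditioning on $X$ is the same as conditioning on $U$. Let $q_u(v)$, $0<v<1$, be the quantile function of a regular conditional distribution of $Y$ given $U=u$; it is jointly measurable in $(u,v)$. If $\xi$ is uniform on $(0,1)$ and independent of $X$, then $(X,q_U(\xi))$ has d.f. $H$. We may therefore assume that

$$Y_i=q_{U_i}(\xi_i),\qquad U_i=F(X_i),$$

with $\xi_1,\xi_2,\dots$ i.i.d. uniform and independent of the $X$-sample. With $\|\cdot\|$ the norm of $L^2(0,1)$, we have $\int_0^1\|q_u\|^2du=\mathbb E(Y^2)<\infty$.

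**LEMMA 1.** *For Lebesgue almost all $t\in(0,1)$, we have $\|q_t\|<\infty$ and*

$$\delta(a)\equiv a^{-1}\int_{t-2a}^{t+2a}\|q_u-q_t\|^2\,du\to0\quad\text{as } a\downarrow0.$$

PROOF. Let $\Phi$ be a countable dense subset of $L^2(0,1)$. For almost all $t$, $\|q_t\|$ is finite and the differentiation theorem holds at $t$ for each of the integrable functions $u\mapsto\|q_u-\varphi\|^2$, $\varphi\in\Phi$. For such $t$, the inequality $\|q_u-q_t\|^2\le2\|q_u-\varphi\|^2+2\|q_t-\varphi\|^2$ gives

$$\limsup_{a\downarrow0}\delta(a)\le16\,\|q_t-\varphi\|^2 .$$

Take the infimum over $\varphi\in\Phi$. □

Let $G$ be the set of $x_0$ such that $t=F(x_0)$ is as in Lemma 1, $F^{-1}(t)=x_0$, and $q_t(\xi)$ has mean $m(x_0)$ and variance $\operatorname{Var}(Y\mid X=x_0)$. Each requirement holds $\mu$-almost everywhere, so $\mu(G)=1$. Fix $x_0\in G$.

Replacing $K(s)$ by $cK(cs)$ and $a_n$ by $ca_n$, with $c>0$, does not change assertion (1). We may thus suppose that $K$ vanishes outside $(-1,1)$. If $L$ is its Lipschitz constant, then also $|K|\le L$. Write

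$$a=a_n,\qquad k=na_n,\qquad I=[t-2a,\,t+2a],$$

and take $n$ so large that $k\ge1$ and $I\subset(0,1)$. The number $k$ need not be an integer.

Split the responses by putting $Z_i=q_t(\xi_i)$ and $D_i=Y_i-Z_i$. The $Z_i$ are i.i.d. and independent of the $U$-sample, and

$$\mathbb E\big(D_1^2\,1_{\{U_1\in I\}}\big)=a\,\delta(a).\tag{2}$$

The two sets of weights to be compared are

$$W_i=K(J_i/k),\quad\text{where } J_i=n[F_n(x_0)-F_n(X_i)],\qquad\text{and}\qquad V_i=K\big((t-U_i)/a\big).$$

We have $k\,m_n(x_0)=\sum_iY_iW_i$ and $k\,\bar m_n(x_0)=n\mathbb E(Y_1V_1)$. By independence, $n\mathbb E(Z_1V_1)=k\,m(x_0)\int K$. Hence

$$\begin{aligned}
k^{1/2}[m_n(x_0)-\bar m_n(x_0)]
&=k^{-1/2}\Big[\sum_{i=1}^nZ_iW_i-k\,m(x_0)\int K\Big]\\
&\quad+k^{-1/2}\sum_{i=1}^n\big[D_iV_i-\mathbb E(D_iV_i)\big]\\
&\quad+k^{-1/2}\sum_{i=1}^nD_i(W_i-V_i)\\
&\equiv S_1+S_2+S_3.
\end{aligned}\tag{3}$$

All that we need about ranks follows from the variance of the binomial distribution.

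**LEMMA 2.** (a) *There is an event $A_n$, determined by $U_1,\dots,U_n$, with $\mathbb P(A_n)\ge1-4/k$, on which the following holds. Every integer $j$ with $|j|\le k$ equals $J_i$ for exactly one $i$, and this $i$ has $U_i\in I$.*

(b) $\mathbb E\big[(W_1-V_1)^2\,1_{\{U_1\in I\}}\big]\le12L^2/n$.

PROOF. Almost surely $t,U_1,\dots,U_n$ are distinct, and then they are ordered in the same way as $x_0,X_1,\dots,X_n$. So $J_i=\sum_{l=1}^n\big(1_{\{U_l\le t\}}-1_{\{U_l\le U_i\}}\big)$.

(a) Moving outward from $t$, the $J_i$ take the values $0,1,2,\dots$ on the left and $-1,-2,\dots$ on the right. It thus suffices that each half of $I$ contain more than $k$ of the $U_i$. Each of these two counts is binomial with mean $2k$ and variance at most $2k$. By Chebyshev's inequality, each is at most $k$ with probability at most $2/k$.

(b) Given $U_1=u\in I$,

$$J_1-n(t-u)=\sum_{l=1}^n\big[1_{\{U_l\le t\}}-1_{\{U_l\le u\}}-(t-u)\big].$$

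The term $l=1$ is a constant of modulus at most one. The others are independent and centered, with variance at most $|t-u|\le2a$. The conditional second moment of the sum is therefore at most $1+2k\le3k$. Since $|W_1-V_1|\le(L/k)\,|J_1-n(t-U_1)|$ and $\mathbb P(U_1\in I)=4a$, the expectation in (b) is at most $4a\cdot(L/k)^2\cdot3k=12L^2/n$. □

PROOF OF THE THEOREM. We treat the three terms of (3) in turn, recalling that $k\to\infty$, $\delta(a)\to0$ and $\mathbb P(A_n)\to1$.

Condition on $U_1,\dots,U_n$, which leaves the $Z_i$ i.i.d. On $A_n$, the conditional law of $S_1$ is the law of

$$T_n=k^{-1/2}\sum_{|j|\le k}K(j/k)\,\zeta_j+k^{-1/2}m(x_0)\Big[\sum_{|j|\le k}K(j/k)-k\int K\Big],$$

where the $\zeta_j$ are independent copies of $Z_1-m(x_0)$. The d.f.'s of $S_1$ and $T_n$ thus differ by at most $\mathbb P(A_n^c)$. The second part of $T_n$ tends to zero, because

$$\Big|\sum_jK(j/k)-k\int K\Big|\le\sum_j\int_j^{j+1}|K(j/k)-K(s/k)|\,ds\le(2k+2)\frac Lk\le4L.\tag{4}$$

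The first part has variance $\mathbb E(\zeta_0^2)\,k^{-1}\sum_jK^2(j/k)\to\sigma_0^2$, and its Lindeberg sum is at most

$$3L^2\,\mathbb E\big(\zeta_0^2\,1_{\{L|\zeta_0|>\varepsilon k^{1/2}\}}\big)\to0.$$

Hence $T_n$, and with it $S_1$, tends to $N(0,\sigma_0^2)$ in distribution.

The summands of $S_2$ are i.i.d. and centered, and $V_1^2\le L^21_{\{U_1\in I\}}$. By (2),

$$\mathbb E(S_2^2)\le(n/k)\,\mathbb E(D_1^2V_1^2)\le L^2\delta(a)\to0.$$

Finally, on $A_n$ we have $W_i=V_i=0$ whenever $U_i\notin I$. By symmetry, the Cauchy–Schwarz inequality, (2) and Lemma 2(b),

$$\begin{aligned}
\mathbb E\big(|S_3|\,1_{A_n}\big)&\le k^{-1/2}\,n\,\mathbb E\big(|D_1|\,|W_1-V_1|\,1_{\{U_1\in I\}}\big)\\
&\le k^{-1/2}\,n\,\big(a\,\delta(a)\big)^{1/2}\big(12L^2/n\big)^{1/2}=L\,\big(12\,\delta(a)\big)^{1/2}\to0.
\end{aligned}$$

So $S_2$ and $S_3$ tend to zero in probability, and (1) follows from (3). □

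PROOF OF THE COROLLARY. We argue as in Stute (1984). The function $g=m\circ F^{-1}$ is a version of $u\mapsto\mathbb E(Y\mid U=u)$, and $g(t)=m(x_0)$ since $x_0\in G$. For large $n$, Taylor's formula and the two conditions on $K$ give

$$\bar m_n(x_0)=\int g(t-a_ns)K(s)\,ds=m(x_0)+O(a_n^2).$$

After multiplication by $(na_n)^{1/2}$, the error is $O((na_n^5)^{1/2})$, which tends to zero. □

REMARK 1. When $\int K=1$, the Theorem also holds for the normalized estimate $m_{n0}(x_0)=\sum_iY_iW_i/\sum_iW_i$, defined arbitrarily if the denominator vanishes. On $A_n$ that denominator is $k+O(1)$, by (4). Moreover, (2) gives $|\bar m_n(x_0)-m(x_0)|=a^{-1}|\mathbb E(D_1V_1)|\le2L\,\delta(a)^{1/2}$, so $m_n(x_0)$ is bounded in probability. It follows that $m_{n0}(x_0)-m_n(x_0)=O_{\mathbb P}(1/k)$.

REMARK 2. The convergence in (1) holds jointly at finitely many distinct points of $G$, with independent limits. Such points have distinct values of $F$, so their intervals $I$ are eventually disjoint. Given the $U$-sample, on the intersection of their events $A_n$, the corresponding terms $S_1$ involve disjoint sets of the $\xi_i$ and are therefore independent.

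REMARK 3. The Lipschitz condition is used in Lemma 2(b) and in (4). Discontinuous kernels, such as the indicator of an interval, are covered neither by this proof nor by the original theorem.
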